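# On Polynomially Solvable Constrained Input Selections for Structured Systems: A Short Proof via Circulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits minimum cost input selection for structural controllability, with and without a bound on the number of inputs. Zhang, Xia, Liu and Sun proved that the linear programming (LP) relaxations of both problems, when feasible, have integral optimal solutions under a row-signing condition called restricted total unimodularity. We give a short proof of this theorem that uses no determinants and no theory of totally unimodular matrices. The signing condition forces the inclusion-minimal reachability constraints to have disjoint supports. The relaxation is then a circulation problem, and it can be rounded along cycles. The proof needs only this disjointness, and it applies unchanged to switched systems. We also show that disjointness is the weakest condition on the incidence matrix between source components and inputs that guarantees an integral optimum. In particular, a determinant condition that the original paper presents as equivalent to the signing condition does not suffice, as a five-state example shows.

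**Keywords:** Structural controllability, input selection, linear programming, circulation, switched system

## 1. Introduction

Choosing a cheap set of inputs that makes a large system controllable is a basic design task. For structural controllability [1, 2], the chosen inputs have two duties. They must reach every source strongly connected component (source-SCC) of the state digraph, and they must complete a matching that covers all states. When the inputs come from a prescribed list, the problem is NP-hard [3].

Earlier positive results fall into two groups. The first concerns dedicated inputs, each of which actuates a single state. This case has been treated by matchings [4, 5] and by matroid intersection [6]. More recently, Wang and Dong [7, Sec. 3.1] used a flow network with one extra vertex per source-SCC to impose quotas on dedicated inputs.

The second group allows an input to actuate several states. Moothedath, Chaporkar and Belur [8] reduced the problem to a fixed-charge flow problem and obtained an approximation algorithm. Zhang, Xia, Liu and Sun [9] obtained exact solutions. Their main theorem [9, Theorem 3] states that the LP-relaxation has an integral optimum, also under a cardinality bound, if the source-SCC-input incidence matrix is restrictedly totally unimodular (restrictedly TU). Their proof establishes that two block constraint matrices are TU. It runs an induction over the square submatrices of each, and signs five classes of rows in order to apply Ghouila-Houri's criterion. We know of no other proof.

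**Main contributions:** We prove this theorem by writing down one network whose circulations are exactly the feasible points of the LP. The hypothesis is used only on pairs of rows, and the cardinality bound is the capacity of one arc, so a single argument handles both problems. The network also provides the graph-theoretic algorithm asked for in the conclusions of [9].

Encoding disjoint sums by arcs and rounding a flow along cycles are classical techniques [10], and the closest networks are those of [7, 8]. In [8], the flows for reachability and for matching arrive at an input in parallel. An input may then carry several units while being paid for once, which leads to fixed charges. Here the two duties are placed in series, so one unit serves both and the cost is linear.

One point about the statement needs care. Definition 5 of [9] describes restricted TU by a determinant condition and by a signing condition, and calls the two equivalent. They are not. The proof in [9] uses the signing condition, and under it we prove the theorem in full. Under the determinant condition alone, the theorem is false. A converse result shows that our proof covers every incidence matrix for which the integrality statement is true.

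Sections 2–4 recall the problems and their formulations. Section 5 contains the main theorem and its entire proof. The converse is in Section 6, switched systems are treated in Section 7, and Section 8 gives the counterexamples. Section 9 concludes.

For a vector $t$ and an index set $S$, we write $t(S)=\sum_{j\in S}t_j$. For a vector $y$ indexed by the edges of a graph, $y(v)$ is the sum of $y_e$ over the edges incident to $v$. A matrix is TU if all its minors lie in $\{0,\pm1\}$.

## 2. Problem formulations

Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$ be the zero patterns of a system $\dot x=\tilde Ax+\tilde Bu$. The pair $(A,B)$ is *structurally controllable* if some choice of real values for the entries $*$ gives a controllable system.

Put $\mathcal U=\{1,\dots,m\}$, and give input $j$ a rational cost $c_j\ge0$. For $\mathcal J\subseteq\mathcal U$, let $B(\mathcal J)$ consist of the columns of $B$ indexed by $\mathcal J$.

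**Problem $\mathcal P_1$:** minimize $c(\mathcal J)$ subject to $(A,B(\mathcal J))$ being structurally controllable.

**Problem $\mathcal P_2$:** solve the same problem with the added constraint $|\mathcal J|\le k$, for a given positive integer $k$.

Thus $\mathcal P_1$ is the case $k=m$ of $\mathcal P_2$. As in [9], we assume that $\mathcal P_1$ is feasible.

**Assumption 1.** The choice $\mathcal J=\mathcal U$ gives a structurally controllable pair.

## 3. Preliminaries

The state digraph has vertices $x_1,\dots,x_n$ and an edge $x_j\to x_i$ whenever $A_{ij}=*$. Input $u_j$ *actuates* $x_i$ if $B_{ij}=*$. A *source-SCC* is a strongly connected component of the state digraph that no edge enters from outside.

Number the source-SCCs $1,\dots,r$. Let $N_i\subseteq\mathcal U$ index the inputs that actuate some state of the $i$th one. The *source-SCC-input incidence matrix* $w\in\{0,1\}^{r\times m}$ has $w_{ij}=1$ exactly when $j\in N_i$.

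Let $X_L$ and $X_R$ be two copies of the state set, and let $U=\{u_1,\dots,u_m\}$. The bipartite graph $\mathcal B(A,B)$ has the edge set

$$E=\{(x_j^R,x_i^L):A_{ij}=*\}\cup\{(u_j,x_i^L):B_{ij}=*\},$$

directed from $X_R\cup U$ to $X_L$. The following classical criterion serves only to translate the control problem into a combinatorial one.

**Lemma 1** ([1, 2]). *The pair $(A,B(\mathcal J))$ is structurally controllable if and only if $\mathcal J$ meets every $N_i$, and $\mathcal B(A,B)$ has a matching that covers $X_L$ and avoids all $u_j$ with $j\notin\mathcal J$.*

## 4. LP formulations of $\mathcal P_1$ and $\mathcal P_2$

The relaxation $\mathcal P_2^{\rm LP}$ of [9] minimizes $\sum_j c_jt_j$ over $y\in\mathbb R^E$ and $t\in\mathbb R^m$, subject to

$$
\begin{aligned}
y(v)&=1 && (v\in X_L), &&\qquad(1)\\
y(v)&\le1 && (v\in X_R\cup U), &&\qquad(2)\\
t(N_i)&\ge1 && (1\le i\le r), &&\qquad(3)\\
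y(u_j)&\le t_j && (j\in\mathcal U), &&\qquad(4)\\
t(\mathcal U)&\le k, && &&\qquad(5)\\
y_e,\,t_j&\in[0,1] && (e\in E,\ j\in\mathcal U). &&\qquad(6)
\end{aligned}
$$

The relaxation $\mathcal P_1^{\rm LP}$ omits (5), which is the same as taking $k=m$.

For 0–1 vectors $y$ and $t$, put $\mathcal J=\{j:t_j=1\}$. Constraints (1), (2) and (4) say that $y$ is a matching that covers $X_L$ and uses no input outside $\mathcal J$. Constraints (3) and (5) say that $\mathcal J$ meets every $N_i$ and has at most $k$ elements. By Lemma 1, the sets $\mathcal J$ arising from integral feasible points are exactly the feasible sets of $\mathcal P_2$. Hence an integral optimal solution of the LP solves $\mathcal P_2$.

## 5. Polynomially solvable $\mathcal P_1$ and $\mathcal P_2$

### 5.1. The condition and the main theorem

**Definition 1** (Restricted TU, signing form [9]). The matrix $w$ is *restrictedly TU* if every set of its rows has a partition into two possibly empty parts $R_1,R_2$ with

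$$\sum_{i\in R_1}w_{ij}-\sum_{i\in R_2}w_{ij}\in\{0,1\}\quad\text{for all }j\in\mathcal U.\tag{7}$$

This includes the source-SCC separated input (SSSI) constraint of [9, Theorems 1 and 2]. There the sets $N_i$ are pairwise disjoint, and one takes $R_2=\emptyset$.

**Definition 2.** The *minimal supports* of $w$ are the inclusion-minimal members of $\{N_1,\dots,N_r\}$, with equal sets counted once. We say that $w$ has *disjoint minimal supports* if no two of them intersect.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $w$ is restrictedly TU in the sense of Definition 1 or, more generally, that $w$ has disjoint minimal supports. Then $\mathcal P_1^{\rm LP}$ has an integral optimal solution, and so does $\mathcal P_2^{\rm LP}$ whenever it is feasible. Moreover, $\mathcal P_1$ and $\mathcal P_2$ can be solved in polynomial time through these relaxations.*

### 5.2. Analysis

A *circulation* on a digraph assigns a real value to each arc so that inflow equals outflow at every vertex.

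**Proof of Theorem 1.** It suffices to treat $\mathcal P_2$, since $\mathcal P_1$ is the case $k=m$ and is feasible by Assumption 1.

**Step 1: The minimal supports are disjoint.** Apply (7) to two rows $i$ and $l$. If they lie in the same part, then $N_i\cap N_l=\emptyset$. If $i\in R_1$ and $l\in R_2$, then $N_l\subseteq N_i$. Any two supports are thus disjoint or nested, so a restrictedly TU matrix has disjoint minimal supports.

Call the minimal supports $S_1,\dots,S_q$, and let $S_0$ be the rest of $\mathcal U$. Since $t\ge0$, constraint (3) is equivalent to $t(S_i)\ge1$ for $1\le i\le q$.

**Step 2: The LP is a circulation problem.** Add vertices $s,g_0,g_1,\dots,g_q$ to $\mathcal B(A,B)$, and form the following network.

| Arc | Range | Value | Bounds | Constraint |
|---|---|---|---|---|
| $e$ | $e\in E$ | $y_e$ | $[0,1]$ | (6) |
| $g_i\to u_j$ | $0\le i\le q,\ j\in S_i$ | $t_j$ | $[0,1]$ | (6) |
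| $v\to s$ | $v\in X_L$ | $y(v)$ | $[1,1]$ | (1) |
| $s\to v$ | $v\in X_R$ | $y(v)$ | $[0,1]$ | (2) on $X_R$ |
| $u_j\to s$ | $j\in\mathcal U$ | $t_j-y(u_j)$ | $[0,\infty)$ | (4) |
| $g_0\to g_i$ | $1\le i\le q$ | $t(S_i)$ | $[1,\infty)$ | (3) |
| $s\to g_0$ | | $t(\mathcal U)$ | $[0,k]$ | (5) |

Because $S_0,\dots,S_q$ partition $\mathcal U$, each $t_j$ occurs on exactly one arc of the second row. Give that arc the cost $c_j$ per unit, and give all other arcs cost zero.

Assign arbitrary values $(y,t)$ to the arcs of the first two rows. Conservation at $X_L$, $X_R$, $U$, $\{g_1,\dots,g_q\}$ and $g_0$, in that order, says precisely that the other five rows have the listed values. Conservation at $s$ then follows, because the net inflows of all vertices sum to zero.

The bounds express the constraints in the last column, together with nonnegativity conditions implied by (6). The only unlisted constraint is (2) on $U$, which follows from (4) and (6). So the table is a cost-preserving bijection between the feasible points of $\mathcal P_2^{\rm LP}$ and the circulations that respect the bounds.

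**Step 3: Rounding.** Suppose the LP is feasible. Its feasible region is compact, so there is an optimal circulation. Call an arc *fractional* if its value is not an integer. By conservation, no vertex is incident to exactly one fractional arc. Hence the fractional arcs, if there are any, contain a cycle when directions are ignored.

Traverse this cycle, adding $\varepsilon$ on forward arcs and subtracting $\varepsilon$ on backward arcs. This preserves conservation. The two directions of traversal change the cost by opposite amounts, so choose one that does not increase it. Raise $\varepsilon$ from zero until some arc of the cycle first becomes integral. All bounds still hold, because the finite ones are integers.

No integral arc has changed, so the number of fractional arcs has dropped. Repeating the operation gives an integral optimal circulation, and hence an integral optimal $(y,t)$.

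For the running time, a rational LP can be solved, or found infeasible, in polynomial time [11]. If the LP is infeasible, so is $\mathcal P_2$. Otherwise the rounding takes at most one round per arc. All values stay in $[0,\max(m,1)]$, and a common denominator of the initial values remains one throughout. So the rounding also takes polynomial time. $\square$

**Remark 1.** A general LP solver is not needed. The network has $2n+m+q+2$ vertices and $|E|+2n+2m+q+1$ arcs, and its infinite bounds may be replaced by $m$. With integral bounds, an integral minimum cost circulation can be found, or infeasibility detected, in strongly polynomial time [12]. Under the hypotheses of Theorem 1, one such computation solves $\mathcal P_1$ or $\mathcal P_2$.

## 6. LP-relaxation in the general case

The proof of the main theorem is complete. We now show that no weaker hypothesis on $w$ alone guarantees an integral optimum. Note that Assumption 1 rules out zero rows of $w$.

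**Theorem 2.** *Let $w\in\{0,1\}^{r\times m}$ have no zero row, and suppose that two of its minimal supports intersect. Then there are a structurally controllable pair $(A,B)$ with incidence matrix $w$ and costs $c_j\in\{0,1\}$ such that $\mathcal P_1^{\rm LP}$ has optimum at most $3/2$, while $\mathcal P_1$ has optimum at least $2$.*

**Proof.** Choose distinct intersecting minimal supports $S,T$ with $|S\cup T|$ as small as possible, a standard device in the study of set families. Pick $a\in S\cap T$, $b\in S\setminus T$ and $b'\in T\setminus S$.

Any other minimal support $N\subseteq S\cup T$ is contained in neither $S$ nor $T$, so it meets both. The choice of $S,T$ then gives $N\cup S=N\cup T=S\cup T$, whence $b,b'\in N$. Thus every minimal support inside $S\cup T$ contains at least two of $a,b,b'$.

Take states $x_1,\dots,x_r$, each with a self-loop, and let $u_j$ actuate $x_i$ when $w_{ij}=1$. Add three states $z_1,z_2,z_3$ and the edges

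$$x_1\to z_1,\qquad z_1\to z_2,\qquad z_2\to z_1,\qquad z_1\to z_3.$$

Let $u_b$ and $u_{b'}$ also actuate $z_3$. The source-SCCs are the singletons $\{x_i\}$, so the incidence matrix is $w$. The self-loops, the two edges between $z_1$ and $z_2$, and the edge $(u_b,z_3^L)$ give a matching that covers $X_L$. By Lemma 1, the pair is structurally controllable. Set $c_j=1$ on $S\cup T$ and $c_j=0$ elsewhere.

Both $z_2^L$ and $z_3^L$ have $z_1^R$ as their only neighbor in $X_R$. A feasible $\mathcal J$ must therefore contain $b$ or $b'$. It must also meet both $S$ and $T$. Since $b\notin T$ and $b'\notin S$, we get $c(\mathcal J)\ge2$.

For the LP, put $t_a=t_b=t_{b'}=1/2$. Put $t_j=0$ on the rest of $S\cup T$, and $t_j=1$ outside $S\cup T$. Every minimal support contains an index of value $1$ or two indices of value $1/2$, so (3) holds. Let $y$ equal $1$ on the self-loops and on the two edges between $z_1$ and $z_2$. Let it equal $1/2$ on $(u_b,z_3^L)$ and $(u_{b'},z_3^L)$, and $0$ elsewhere. This point is feasible and has cost $3/2$. $\square$

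## 7. Switched system case

Consider a switched structured system with modes $(A_1,B_1),\dots,(A_p,B_p)$. Problems $\mathcal P_4$ and $\mathcal P_5$ of [9] ask for a cheapest set of columns of $[B_1,\dots,B_p]$ that keeps it structurally controllable. In $\mathcal P_5$, at most $k$ columns may be chosen in total.

By [13], structural controllability holds if and only if every state is reachable from an input in the union of the modes' digraphs, and $[A_1,\dots,A_p,B_1,\dots,B_p]$ has generic rank $n$. The rank condition means that the rows of this matrix can be matched to distinct columns through entries $*$.

The relaxations are therefore again given by (1)–(6), with (5) omitted for $\mathcal P_4$. Now $X_R$ indexes the columns of $[A_1,\dots,A_p]$, $U$ indexes those of $[B_1,\dots,B_p]$, and $w$ is formed from the source-SCCs of the union digraph.

**Corollary 1.** *Suppose that the switched system is structurally controllable and that this $w$ has disjoint minimal supports, as it does under Definition 1. Then the relaxations of $\mathcal P_4$ and $\mathcal P_5$ have integral optimal solutions whenever they are feasible, and both problems are polynomially solvable.*

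**Proof.** The proof of Theorem 1 never uses $|X_R|=|X_L|$, so it applies as written. $\square$

This recovers Theorem 4 of [9], and Corollary 1 of [9] under the signing form of restricted TU.

## 8. Illustrative examples

The determinant condition in [9, Definition 5] requires that $w$, with a row of ones appended, be TU. Two examples show that it cannot replace (7).

**Example 1** (Integrality fails). Take unit costs and

$$
w=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix},\quad
A=\begin{bmatrix}*&0&0&0&0\\0&*&0&0&0\\ *&0&0&*&0\\0&0&*&0&0\\0&0&*&0&0\end{bmatrix},\quad
B=\begin{bmatrix}*&*&0\\ *&0&*\\0&0&0\\0&0&0\\0&*&*\end{bmatrix}.
$$

This is the system that Theorem 2 builds from $w$. Appending a row of ones to $w$ gives a $3\times3$ matrix of determinant $-1$. Its smaller minors lie in $\{0,\pm1\}$ because its entries are $0$ or $1$, so it is TU. Nevertheless, every feasible selection needs two inputs, whereas the LP admits $t=(\frac12,\frac12,\frac12)$. $\square$

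**Example 2** (NP-hardness persists). In three-dimensional matching, one is given disjoint sets $V_1,V_2,V_3$ of size $h$ and a family of triples in $V_1\times V_2\times V_3$. Deciding whether $h$ of the triples cover all elements is NP-complete [14]. We may assume that every element lies in some triple.

Modify the construction of Theorem 2 as follows. Use one self-looped source state for each element of $V_1\cup V_2$, keep $z_1$ and $z_2$, and use one copy of $z_3$ for each element of $V_3$. For each triple, add a unit-cost input that actuates its three states.

Since $z_2^L$ must be matched to $z_1^R$, each copy of $z_3$ must be matched to an input. Each input actuates exactly one copy. By Lemma 1, a selection is therefore feasible exactly when its triples cover all elements. So $\mathcal P_1$ has optimum $h$ exactly when the answer is yes.

The determinant condition holds by Ghouila-Houri's criterion [11, Theorem 19.3]: a matrix is TU if every set of its rows can be signed to sum to a $\{0,\pm1\}$-vector. If the set includes the row of ones, give that row the sign $-$ and all others the sign $+$. Otherwise, give the rows of $V_1$ the sign $+$ and those of $V_2$ the sign $-$. Hence $\mathcal P_1$ is NP-hard under the determinant condition. $\square$

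## 9. Conclusions

Under the signing form of restricted TU, the reachability constraints reduce to constraints on disjoint sets of inputs. The LP-relaxations of [9] are then circulation problems, which explains their integrality and gives a strongly polynomial algorithm for fixed and switched systems. Among conditions on $w$ alone, disjointness of the minimal supports is exactly what guarantees an integral optimum for all systems and costs. Any wider guarantee for these relaxations must use information about the matching structure or the costs.
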